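# A Short Proof of the Excess Risk Bound for Closed-Form Low-Rank Adaptation of Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network can be adapted to a new task in closed form, using Stein's lemma for the first layer and reduced-rank ridge regression for the second. The main guarantee for this procedure bounds its excess risk by a statistical error, a first-layer error and a bias. The existing proof combines a Taylor expansion of the ridge solution, eigenvector perturbation, covariance concentration and a risk theorem for random-design ridge regression. We give a short proof that needs none of these. It compares the fitted second layer with a single deterministic matrix, and its only probabilistic estimate is the variance of a sample mean. The argument covers every sample size, rank constraint and positive ridge penalty. It requires no eigengap and gives a stronger bound with explicit constants.

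## 1 Introduction

Low-Rank Adaptation (Hu et al., 2022, LoRA) fits a pre-trained network to a new task by adding low-rank corrections to its weights. The paper *Consistent Low-Rank Adaptation of Two-layer Neural Networks: A Nonparametric Statistics Approach*, cited below as [CLRA], computes these corrections without iteration. It estimates the first layer through Stein's lemma, then fits the second by reduced-rank ridge regression (Mukherjee & Zhu, 2011) on the same data. Its main result, Theorem 4.1, bounds the excess risk of the adapted network.

The proof in [CLRA] is the only one of this theorem that we know of. It writes the second-layer estimator as a spectral projection times a ridge estimator, and perturbs each factor. The ridge factor requires a second-order Taylor expansion. The projection requires the Davis–Kahan theorem (Yu et al., 2015) and covariance concentration (Vershynin, 2018). The remaining term is bounded by the ridge theorem of Mourtada & Rosasco (2022). Along the way, the argument divides by an eigengap that the hypotheses do not guarantee to be positive.

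We avoid separating the two factors. The bias in the theorem dominates the penalized population risk of one explicit low-rank matrix, and the estimator does at least as well as this matrix on the empirical objective. Both objectives are quadratic, so the comparison reduces to factoring a difference of two squares.

The ingredients have precedents. Comparing objective values is the classical basic inequality (van de Geer, 2000), used for low-rank estimators by Bunea et al. (2011) and Klopp (2011). Wang & Zhou (2020) apply it to reduced-rank kernel ridge regression, together with entropy bounds, when the rank constraint is at least the true rank. Foygel et al. (2012) and Kostic et al. (2022) control the difference between population and empirical risk through second-moment errors, as we do. Our bias identity is a projected form of Lemma 4 of Mourtada & Rosasco (2022). For related estimators, Brogat-Motte et al. (2022) obtain rates under output regularity conditions. Yuan et al. (2027) give a deterministic bound for ridge adapters on a selected subspace, provided the relative second-moment error is below one. Our proof invokes none of these results.

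This note makes two contributions:

1. **An elementary proof**: we prove the excess risk theorem of [CLRA] in full. The one result we quote is the Eckart–Young theorem, and only to check that the closed-form estimator minimizes its objective.

2. **A stronger bound**: no eigengap is needed, the factors of the rank disappear, and the worst dependence on a small ridge penalty $\lambda_2$ improves from $\lambda_2^{-6}$ to $\lambda_2^{-2}$.

## 2 Problem Setup

The data $(X_i,Y_i)$, $1\le i\le n$, are independent and identically distributed, with

$$Y_i=(W_2+\Delta_2)v_i+\epsilon_i,\qquad v_i=a\big((W_1+\Delta_1)Z_i\big),\qquad Z_i=\phi(X_i). \tag{1}$$

The feature map $\phi$, the coordinatewise activation $a$, and the weights $W_1\in\mathbb R^{l_2\times l_1}$ and $W_2\in\mathbb R^{q\times l_2}$ are known. The corrections $\Delta_1,\Delta_2$ are unknown. The noise $\epsilon_i$ is centered and independent of $X_i$.

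Let the index $0$ denote an independent test point from (1). The risk and excess risk of a pair $(D_1,D_2)$ are

$$L(D_1,D_2)=\mathbb E_0\big\|Y_0-(W_2+D_2)a\big((W_1+D_1)Z_0\big)\big\|_2^2,\qquad \mathcal E=L-\inf L.$$

Here $\mathbb E_0$ averages over the test point only, while $\mathbb E$ also averages over the training sample. The assumption on the noise gives $\inf L=\mathbb E\|\epsilon_0\|_2^2$ and

$$\mathcal E(D_1,D_2)=\mathbb E_0\big\|(W_2+D_2)a\big((W_1+D_1)Z_0\big)-(W_2+\Delta_2)v_0\big\|_2^2. \tag{2}$$

**Notation:** The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$, and the operator norm is $\|\cdot\|_{op}$. The map $\mathcal R_k$ truncates a singular value decomposition to its $k$ leading terms. For a positive semidefinite matrix $A$, $\mathcal P_k(A)$ is the orthogonal projection onto $k$ leading eigenvectors, with ties broken arbitrarily. If $\operatorname{rank}A<k$, it is the projection onto the range of $A$. Finally, $\Sigma=\mathbb E[v_0v_0^T]$.

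## 3 Model Estimation

We recall the estimator of [CLRA]. Fix $\lambda_1\ge0$, $\lambda_2>0$ and integers $k_1,k_2\ge1$. Let $S$ be the second-order score function of $Z_i$. The first step takes a matrix $\widehat V$ of left singular vectors of $\frac1n\big[\sum_iY_{i1}S(Z_i),\dots,\sum_iY_{iq}S(Z_i)\big]$ and sets

$$\widehat\Delta_1=\frac1{1+\lambda_1}\mathcal R_{k_1}\big(-W_1(I-\widehat V\widehat V^T)\big).$$

Projection, truncation and shrinkage do not increase the operator norm, so

$$\|\widehat\Delta_1\|_{op}\le\|W_1\|_{op}. \tag{3}$$

We use nothing else about this step.

The second step forms the features $\widehat v_i=a((W_1+\widehat\Delta_1)Z_i)$, the residuals $\widehat u_i=Y_i-W_2\widehat v_i$, and their moments

$$\widehat\Sigma=\frac1n\sum_{i=1}^n\widehat v_i\widehat v_i^T,\qquad \widehat\Gamma=\frac1n\sum_{i=1}^n\widehat u_i\widehat v_i^T.$$

With $H=\widehat\Sigma+\lambda_2I$, it returns

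$$\widehat\Delta_2=\mathcal P_{k_2}\big(\widehat\Gamma H^{-1}\widehat\Gamma^T\big)\,\widehat\Gamma H^{-1}. \tag{4}$$

This is formula (11) of [CLRA], oriented as in its Appendix A.1.14. The following characterization is due to Mukherjee & Zhu (2011).

**Proposition 3.1.** *Among matrices of rank at most $k_2$, the matrix $\widehat\Delta_2$ minimizes*

$$\widehat J(D)=\frac1n\sum_{i=1}^n\|\widehat u_i-D\widehat v_i\|_2^2+\lambda_2\|D\|_F^2.$$

## 4 Theoretical Analysis

We need two assumptions.

**Assumption 4.1** (Boundedness). *Almost surely, $\|Z_i\|_2\le c_1$ and $\|\epsilon_i\|_2\le c_2$.*

**Assumption 4.2** (Lipschitz activation). *For all real $s,t$, $|a(s)-a(t)|\le K|s-t|$.*

Both are among the hypotheses of [CLRA]. Its further hypotheses, a bounded score and a non-singular expected Hessian, are not needed here.

Write $\rho=\|\widehat\Delta_1-\Delta_1\|_{op}$ for the first-layer error. Throughout, $M\ge1$ is a constant, fixed in (7) below, that depends only on $K$, $c_1$, $c_2$, $\sqrt{l_2}\,|a(0)|$ and the operator norms of $W_1,W_2,\Delta_1,\Delta_2$. In particular, it does not depend on $n$ or on any tuning parameter.

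**Theorem 4.1** (Excess risk; Theorem 4.1 of [CLRA]). *Under model (1) and Assumptions 4.1–4.2,*

$$\mathbb E\,\mathcal E(\widehat\Delta_1,\widehat\Delta_2)\le96M^6\,(\Delta_{stat}+\Delta_{first}+\Delta_{bias}),$$

*where*

$$
\begin{aligned}
\Delta_{stat}&=k_2\Big(\frac{K_{\lambda_2}}{\lambda_2}\Big)^2\Big(\frac1n+\sqrt{\frac{\mathbb E\rho^2}{n}}\Big)+\Big(1+\frac1{\lambda_2n}\Big)\frac{\operatorname{Tr}\big((\Sigma+\lambda_2I)^{-1}\Sigma\big)}{n}\operatorname{Tr}\big(\mathbb E[\epsilon_0\epsilon_0^T]P_{k_2}\big),\\
\Delta_{first}&=\Big(K_{\lambda_2}^2+C_{\lambda_2}^2+k_2\Big(\frac{K_{\lambda_2}}{\lambda_2}\Big)^2\Big)\mathbb E\rho^2,\\
\Delta_{bias}&=\|(I-P_{k_2})\Delta_2\Sigma^{1/2}\|_F^2+\lambda_2\Big(1+\frac1{\lambda_2n}\Big)^2\|P_{k_2}\Delta_2\Sigma^{1/2}(\Sigma+\lambda_2I)^{-1/2}\|_F^2,
\end{aligned}
$$

*with $K_{\lambda_2}=1+\lambda_2^{-1}$, $C_{\lambda_2}=\lambda_2^{-1}+\lambda_2^{-2}+\lambda_2^{-3}$ and $P_{k_2}=\mathcal P_{k_2}\big(\Delta_2\Sigma(\Sigma+\lambda_2I)^{-1}\Sigma\Delta_2^T\big)$.*

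The statement makes three conventions explicit. First, the risk is averaged over the training sample, as in the original proof. Second, the last matrix product is ordered so that its dimensions agree. Third, $\Sigma$ is the uncentered second moment. [CLRA] calls it a covariance but defines it as we do in its Lemma A.1.13, and Appendix A.2 shows that the centered reading would be false.

We deduce Theorem 4.1 from a shorter and stronger inequality. For an orthogonal projection $P$ on $\mathbb R^q$, put

$$b(P)=\|(I-P)\Delta_2\Sigma^{1/2}\|_F^2+\lambda_2\|P\Delta_2\Sigma^{1/2}(\Sigma+\lambda_2I)^{-1/2}\|_F^2. \tag{5}$$

**Theorem 4.2** (Oracle inequality). *Under model (1) and Assumptions 4.1–4.2, every fixed orthogonal projection $P$ of rank at most $k_2$ satisfies*

$$\mathbb E\,\mathcal E(\widehat\Delta_1,\widehat\Delta_2)\le6\,b(P)+\frac{24M^6}{n\lambda_2^2}+96M^6\Big(1+\frac1{\lambda_2}\Big)^2\mathbb E\rho^2. \tag{6}$$

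The three terms are again a bias, a statistical error and a first-layer error. The improvement matters when $\lambda_2$ tends to zero. Suppose that $k_2\ge\operatorname{rank}\Delta_2$ and $\mathbb E\rho^2=\mathcal O(1/n)$. Projecting onto the column space of $\Delta_2$ gives $b(P)\le\lambda_2\|\Delta_2\|_F^2$, so the choice $\lambda_2=n^{-1/3}$ yields excess risk $\mathcal O(n^{-1/3})$. The corresponding balance in Theorem 4.1, between $\lambda_2$ and $\lambda_2^{-6}/n$, yields $\mathcal O(n^{-1/7})$.

## 5 Discussions

In our proof, the rank constraint matters only because it admits two competitors: zero and a projected population ridge solution. We never show that the estimated projection is close to its population counterpart, which is why no eigengap appears. The comparison holds for each sample separately, so using the same data for both layers causes no difficulty.

We do not claim that the powers of $\lambda_2$ in (6) are optimal. For known features and no rank constraint, Mourtada & Rosasco (2022) obtain a sharper bound at small penalties. As in the original theorem, the first-layer error $\mathbb E\rho^2$ appears on the right-hand side. The separate parameter-consistency theorems of [CLRA] are neither used nor reproved here.

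## References

[CLRA] *Consistent Low-Rank Adaptation of Two-layer Neural Networks: A Nonparametric Statistics Approach.* Manuscript.

L. Brogat-Motte, A. Rudi, C. Brouard, J. Rousu and F. d'Alché-Buc. Vector-valued least-squares regression under output regularity assumptions. arXiv:2211.08958, 2022.

F. Bunea, Y. She and M. H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, 2011. arXiv:1004.2995.

C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1936.

R. Foygel, M. Horrell, M. Drton and J. Lafferty. Nonparametric reduced rank regression. *NeurIPS*, 2012. arXiv:1301.1919.

E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

O. Klopp. Rank penalized estimators for high-dimensional matrices. arXiv:1104.1244, 2011.

V. Kostic, P. Novelli, A. Maurer, C. Ciliberto, L. Rosasco and M. Pontil. Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces. *NeurIPS*, 2022. arXiv:2205.14027.

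J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

A. Mukherjee and J. Zhu. Reduced rank ridge regression and its kernel extensions. *Statistical Analysis and Data Mining*, 2011.

S. van de Geer. *Empirical Processes in M-Estimation.* Cambridge University Press, 2000.

R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

W. Wang and Y.-H. Zhou. Reduced rank multivariate kernel ridge regression. arXiv:2005.01559, 2020.

Y. Yu, T. Wang and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.

P. Yuan, C. Zhu and Y. Wang. Tikhonov adapters: Backpropagation-free adaptation of large language models via self-distillation. arXiv:2612.49813, 2027.

# A Appendix

## A.1 Proof of Theorems

**Notations:** Write $\lambda=\lambda_2$ and

$$\|D\|_\Sigma^2=\|D\Sigma^{1/2}\|_F^2=\mathbb E_0\|Dv_0\|_2^2,\qquad \|D\|_\lambda^2=\|D\|_\Sigma^2+\lambda\|D\|_F^2.$$

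Let $u_i=Y_i-W_2v_i=\Delta_2v_i+\epsilon_i$ and $\Gamma=\mathbb E[u_0v_0^T]=\Delta_2\Sigma$. Stack $v_i,u_i$ into a vector $w_i$, and $\widehat v_i,\widehat u_i$ into $\widehat w_i$. The two assumptions and (3) give

$$\|v_i\|_2\le\sqrt{l_2}\,|a(0)|+Kc_1\|W_1+\Delta_1\|_{op},\qquad \|u_i\|_2\le\|\Delta_2\|_{op}\|v_i\|_2+c_2,$$

$$\|\widehat w_i-w_i\|_2\le(1+\|W_2\|_{op})Kc_1\rho,\qquad \rho\le\|W_1\|_{op}+\|\Delta_1\|_{op}.$$

We can therefore fix $M\ge\max(1,\|W_2\|_{op})$, depending only on the quantities listed in Section 4, such that almost surely

$$\|w_i\|_2\le M,\qquad\|\widehat w_i\|_2\le M,\qquad\|\widehat w_i-w_i\|_2\le M\rho\qquad(0\le i\le n). \tag{7}$$

### A.1.1 Proposition 3.1

The theorem of Eckart & Young (1936) states that $\mathcal P_k(TT^T)T$ is a closest matrix to $T$, in Frobenius norm, among those of rank at most $k$. Take $T=\widehat\Gamma H^{-1/2}$. Up to a term independent of $D$, we have $\widehat J(D)=\|DH^{1/2}-T\|_F^2$. Multiplication by $H^{1/2}$ preserves rank, so $\mathcal P_{k_2}(TT^T)TH^{-1/2}$ is a minimizer. This is the matrix (4). ∎

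### A.1.2 Lemma A.1.2

*Let $\eta^2=\|\widehat\Sigma-\Sigma\|_F^2+\|\widehat\Gamma-\Gamma\|_F^2$. For every sample satisfying (7) and every orthogonal projection $P$ of rank at most $k_2$,*

$$\|\widehat\Delta_2\|_F\le\frac M{\sqrt\lambda}\qquad\text{and}\qquad\|\widehat\Delta_2-\Delta_2\|_\Sigma\le\sqrt{2b(P)}+\frac{2M\eta}{\lambda}.$$

**Proof:** *The competitor.* Let $B=\Gamma(\Sigma+\lambda I)^{-1}$. Completing the square in the population objective gives

$$J(D):=\|D-\Delta_2\|_\Sigma^2+\lambda\|D\|_F^2=\|\Delta_2\|_\Sigma^2-2\langle\Gamma,D\rangle+\|D\|_\lambda^2=J(B)+\|D-B\|_\lambda^2. \tag{8}$$

The matrix $D_*=PB$ has rank at most $k_2$, and $\langle\Gamma,D_*\rangle=\|D_*\|_\lambda^2$. Using $\Sigma^2(\Sigma+\lambda I)^{-1}=\Sigma-\lambda\Sigma(\Sigma+\lambda I)^{-1}$, we obtain

$$
\begin{aligned}
J(D_*)&=\|\Delta_2\|_\Sigma^2-\|D_*\|_\lambda^2\\
&=\|\Delta_2\|_\Sigma^2-\|P\Delta_2\|_\Sigma^2+\lambda\|P\Delta_2\Sigma^{1/2}(\Sigma+\lambda I)^{-1/2}\|_F^2=b(P).
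\end{aligned}\tag{9}
$$

Both $\widehat\Delta_2$ and $D_*$ have Frobenius norm at most $M/\sqrt\lambda$, because

$$\lambda\|\widehat\Delta_2\|_F^2\le\widehat J(\widehat\Delta_2)\le\widehat J(0)\le M^2,\qquad \lambda\|D_*\|_F^2\le J(D_*)\le\|\Delta_2\|_\Sigma^2\le\mathbb E\|u_0\|_2^2\le M^2.$$

*The comparison.* Up to a term independent of $D$,

$$J(D)-\widehat J(D)=\langle D(\Sigma-\widehat\Sigma),D\rangle+2\langle\widehat\Gamma-\Gamma,D\rangle.$$

Since $\widehat J(\widehat\Delta_2)\le\widehat J(D_*)$ and $\Sigma-\widehat\Sigma$ is symmetric,

$$J(\widehat\Delta_2)-J(D_*)\le\langle G,\widehat\Delta_2-D_*\rangle,\qquad G=(\widehat\Delta_2+D_*)(\Sigma-\widehat\Sigma)+2(\widehat\Gamma-\Gamma). \tag{10}$$

The two norm bounds and the Cauchy–Schwarz inequality give

$$\|G\|_F\le\frac{2M}{\sqrt\lambda}\|\widehat\Sigma-\Sigma\|_F+2\|\widehat\Gamma-\Gamma\|_F\le2\eta\sqrt{\frac{M^2+\lambda}{\lambda}}.$$

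Put $s=\|\widehat\Delta_2-B\|_\lambda$ and $t=\|D_*-B\|_\lambda$. By (8), the left side of (10) equals $s^2-t^2$. By the triangle inequality, $\|\widehat\Delta_2-D_*\|_F\le(s+t)/\sqrt\lambda$. Cancelling $s+t$ gives

$$s\le t+\frac{2\eta\sqrt{M^2+\lambda}}{\lambda},$$

and this also holds when $s+t=0$.

Finally, $\|D\|_\Sigma\le M\|D\|_F$ implies $\|D\|_\Sigma\le M\|D\|_\lambda/\sqrt{M^2+\lambda}$ for every $D$. Hence

$$\|\widehat\Delta_2-\Delta_2\|_\Sigma\le\|B-\Delta_2\|_\Sigma+\frac{Ms}{\sqrt{M^2+\lambda}}\le\sqrt{J(B)}+t+\frac{2M\eta}{\lambda}.$$

By (8) and (9), $J(B)+t^2=b(P)$, so $\sqrt{J(B)}+t\le\sqrt{2b(P)}$. ∎

### A.1.3 Theorem 4.2

By definition, $\eta=\big\|\frac1n\sum_{i=1}^n\widehat w_i\widehat v_i^T-\mathbb E[w_0v_0^T]\big\|_F$. By (7), each $\widehat w_i\widehat v_i^T$ is within $2M^2\rho$ of $w_iv_i^T$ in Frobenius norm. The matrices $w_iv_i^T$ are independent and identically distributed with norm at most $M^2$, so their average has mean squared error at most $M^4/n$. Thus

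$$\mathbb E\eta^2\le\frac{2M^4}{n}+8M^4\,\mathbb E\rho^2. \tag{11}$$

The prediction error in (2) is $(\widehat\Delta_2-\Delta_2)v_0+(W_2+\widehat\Delta_2)(\widehat v_0-v_0)$. The triangle inequality in $L^2$, (7) and Lemma A.1.2 give

$$\sqrt{\mathcal E(\widehat\Delta_1,\widehat\Delta_2)}\le\sqrt{2b(P)}+\frac{2M\eta}{\lambda}+M^2\Big(1+\frac1{\sqrt\lambda}\Big)\rho.$$

Square using $(x+y+z)^2\le3(x^2+y^2+z^2)$, take expectations, and insert (11):

$$\mathbb E\,\mathcal E(\widehat\Delta_1,\widehat\Delta_2)\le6\,b(P)+\frac{24M^6}{n\lambda^2}+\Big(\frac{96M^6}{\lambda^2}+6M^4\Big(1+\frac1\lambda\Big)\Big)\mathbb E\rho^2.$$

Since $M\ge1$, the last coefficient is at most $96M^6(1+1/\lambda)^2$. ∎

### A.1.4 Theorem 4.1

Apply Theorem 4.2 with $P=P_{k_2}$. Since $k_2\ge1$ and $K_{\lambda_2}\ge1$, the definitions give

$$b(P_{k_2})\le\Delta_{bias},\qquad\frac1{n\lambda^2}\le\Delta_{stat},\qquad\Big(1+\frac1\lambda\Big)^2\mathbb E\rho^2\le\Delta_{first}.\qquad∎$$

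## A.2 Why the Second Moment Is Uncentered

This example only justifies our reading of $\Sigma$ and is not used in the proof. Let $a(t)=1/(1+e^{-t})$, $l_1=q=k_2=1$ and $l_2=2$. Take

$$W_1=(1,-1)^T,\qquad\Delta_1=0,\qquad W_2=0,\qquad\Delta_2=(1,1),\qquad\epsilon_i=0,\qquad\lambda_2=4.$$

Let $Z_i$ have density proportional to $e^{-z}$ on $(0,1)$. Then $S(Z_i)=1$, and the expected Hessian $\operatorname{diag}(\mathbb Ea''(Z_0),\mathbb Ea''(-Z_0))$ is non-singular. So the hypotheses of [CLRA] hold.

Since $a(t)+a(-t)=1$, every $Y_i$ equals $1$. It follows that $\widehat V\widehat V^T=1$, $\rho=0$ and $\Delta_2\operatorname{Cov}(v_0)^{1/2}=0$. With the centered covariance in place of $\Sigma$, the bound would therefore be $\mathcal O(1/n)$. However, $4\|\widehat\Delta_2\|_F^2\le\widehat J(0)=1$ and $\|v_0\|_2\le1$. Every prediction is thus at most $1/2$, and the excess risk is at least $1/4$ for all $n$.
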